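# Existence of Optimal Simple Policies for Cash Management with General Demand and Large Fixed Costs

Claude

*Autonomous unpublished manuscript*

We study the infinite-horizon cash management problem with fixed and proportional transactions costs and a convex holding-penalty cost of linear growth. Demand is any Lévy process or, in discrete time, any independent and identically distributed sequence, provided that it has a finite variance or a finite nonzero mean. We prove that a simple $(d,D,U,u)$ policy is exactly optimal once both fixed costs exceed a threshold. No symmetry, unimodality or density is required. One threshold serves all discount rates and all proportional costs on which the interest is at most half the corresponding limiting slope of the holding-penalty cost. With linear holding and penalty costs the threshold is zero for Wiener demand, and it remains zero when jumps of any distribution carry a sufficiently small share of the variance. Examples show that the dependence of the threshold on jump size and variance cannot be improved in general, and that for driftless demand no weaker moment condition gives a threshold valid for all discount rates.

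---

THE $(s,S)$ theorem of Scarf [15] places no restriction on the shape of the demand distribution. Its counterpart for cash management, where the balance can be moved in both directions, would say that a *simple* policy is optimal: raise the balance to $D$ when it is at or below $d$, lower it to $U$ when it is at or above $u$, and otherwise wait. Neave [11] showed that this is false in general. He recovered it under symmetry and unimodality assumptions, with no proportional costs. For general demand, Ye and Duenyas [17] and Chen and Simchi-Levi [3] obtained partial descriptions of the optimal policy, which leave intervals where the action is undetermined.

Constantinides and Richard [4] proved that a simple policy is optimal, without any symmetry, when time is continuous and demand is a Wiener process with drift. Harrison, Sellke and Taylor [8] treated a nonnegative Brownian balance, and Dai and Yao [5] treated convex holding costs. These proofs rest on solving a second-order differential equation. For demand with jumps, Bar-Ilan, Perry and Stadje [1] and Yamazaki [16] compute the cost of a given simple policy. Lakner and Reed [10] give a verification theorem and study exponentially distributed jumps. The usual reason for using the Wiener model is that it approximates other demand processes, but an approximation argument yields only near-optimality of simple policies.

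In this paper we show that exact optimality needs neither continuous time nor normal demand. It is enough that the jumps of demand be small, in a second-moment sense, compared with the transactions that the fixed costs induce. For convex holding-penalty costs of linear growth, and for every demand with stationary independent increments and a finite variance or a finite nonzero mean, this happens above a finite level of the fixed costs. As in [4], the proportional costs must be low enough that transactions in both directions are worthwhile. If the jumps are bounded by $b$, the variance rate is $v$, and the holding and penalty costs are linear with rates $h$ and $p$, the level is at most

$$M(h+p)\,b^3/v,$$

where $M$ depends only on a ratio of the cost rates. Letting $b\to0$ gives the theorem of [4]. Our value of $M$ is far too large for numerical use, and we make no general claim below the threshold.

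We never solve for the value function. We compare optimal paths from neighboring balances, and bound the curvature of the value function by an occupation time of the uncontrolled process. The comparison is related to the path switching of Karatzas and Shreve [9] and to the standard proofs of semiconcavity [7]. The point of our version is that the bound involves neither the proportional costs nor the sizes of the transactions.

Section 1 sets out the model, and Section 2 proves the main theorem. Section 3 treats discrete time and the undiscounted problem. Section 4 evaluates the threshold in special cases and gives the counterexamples.

## 1. MODEL FORMULATION

The cumulative demand $Z(t)$ is a Lévy process with respect to the manager's filtration. It is not identically zero, and $E|Z(1)|<\infty$. We write $\mu=EZ(1)$ for its mean, $\sigma^2\ge0$ for its Gaussian variance, and $\nu$ for its Lévy measure. The uncontrolled balance is $X(t)=x-Z(t)$.

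A policy consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity and nonzero amounts $\xi_i$ known at $\tau_i$. The controlled balance is $Y(t)=X(t)+\sum_{\tau_i\le t}\xi_i$. A transaction costs

$$B(\xi)=\begin{cases}K^++k^+\xi,&\xi>0,\\ K^-+k^-|\xi|,&\xi<0,\end{cases}$$

where $K^\pm>0$ and $k^\pm\ge0$.

The holding-penalty cost rate $C\ge0$ is convex and is minimized at zero. Its slope tends to $-p<0$ at $-\infty$ and to $h>0$ at $+\infty$, and we put $H=h+p<\infty$. The case studied in [4] is $C(x)=\max[hx,-px]$.

For a discount rate $\beta>0$, the value function $V(x)$ is the infimum over all policies of

$$E_x\Big[\int_0^\infty e^{-\beta t}C(Y(t))\,dt+\sum_i e^{-\beta\tau_i}B(\xi_i)\Big].$$

A policy is optimal if it attains $V(x)$ for every $x$. It is simple if, for some $d<D\le U<u$, it always moves the balance from $x$ to

$$y(x)=\begin{cases}D,&x\le d,\\ x,&d<x<u,\\ U,&u\le x.\end{cases}\tag{1}$$

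Terms containing $e^{-\beta\tau}$ are taken to be zero when $\tau=\infty$.

Our two assumptions involve a length $b>0$ and a number $\lambda>0$. The first is that both one-sided derivatives of $C$ satisfy

$$C'(x)\ge\beta k^-+\lambda H\quad(x>b),\qquad C'(x)\le-\beta k^+-\lambda H\quad(x<-b).\tag{2}$$

This forces $\lambda\le1/2$. Such $b$ and $\lambda$ exist exactly when $h>\beta k^-$ and $p>\beta k^+$, which is the condition imposed in [4]. We fix three constants that depend only on $\lambda$:

$$\theta=\lambda/2000,\qquad\delta=\lambda\theta^2/5000,\qquad\varepsilon=\lambda\delta/600.\tag{3}$$

Let $v=\sigma^2+\int_{|w|\le b}w^2\,\nu(dw)$. We require $v+|\mu|>0$ and define

$$T(r)=\frac{r^2}{v+|\mu|r},\qquad T(0)=0.$$

This is roughly the time that the balance needs to move a distance $r$; compare Pruitt [13]. Note that

$$cT(r)\le T(cr)\le c^2T(r),\qquad c\ge1.\tag{4}$$

The second assumption says that jumps larger than $b$ are rare on their own time scale:

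$$\int_{|w|>b}T(|w|)\,\nu(dw)\le\varepsilon.\tag{5}$$

Since $T(r)\le r^2/v$ and $T(r)\le r/|\mu|$, condition (5) holds for all large $b$ if demand has a finite variance or if $\mu\ne0$.

## 2. EXISTENCE AND FORM OF THE OPTIMAL POLICY

We assume (2) and (5) in this section. We study downward transactions, for which the natural function is

$$\Psi(x)=V(x)-k^-x.$$

Upward transactions are handled by reflection.

The idea of the proof is as follows. A simple policy can fail because $\Psi$ may dip again after reaching the height at which a transaction pays. Now the slope of $\Psi$ at $x$ equals the marginal holding cost accumulated until some stopping time, plus the slope at the point then reached. We stop at a transaction, or when the balance falls below a point where the slope is nearly nonnegative. The curvature bound of Lemma 3 shows that the slope found there can be only slightly negative. Lemma 4 shows that the holding cost accumulated on the way outweighs it, if the distance is long compared with $b$. Theorem 1 shows that a large fixed cost makes the distance long.

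We begin with two preliminary lemmas. Let $\zeta(\rho)$ be the first time that $X(t)-X(0)>\rho$, and let

$$\Gamma(\rho,s)=\sup_I E\int_0^{\zeta(\rho)}e^{-\beta t}\,1\{X(t)\in I\}\,dt,$$

where $I$ ranges over closed intervals of length $s$. The function $\Gamma$ is nondecreasing in both arguments and is at most $1/\beta$.

**LEMMA 1.** *For every stopping time $\tau$,*

$$E_x\big[e^{-\beta\tau}T(|X(\tau)-x|)\big]\le3E_x\int_0^\tau e^{-\beta t}dt.\tag{6}$$

*Moreover,*

$$\Gamma(\rho,s)\le68\,s\,T(\rho)/\rho,\qquad b\le s\le\rho.\tag{7}$$

*Proof.* See the appendix.

Let $Q^+V(x)$ and $Q^-V(x)$ be the infima of $B(\xi)+V(x+\xi)$ over $\xi>0$ and over $\xi<0$, and let $QV=\min[Q^+V,Q^-V]$. Put $S^\pm=\{x:V(x)=Q^\pm V(x)\}$ and $S=S^+\cup S^-$. Let $\tau^*$ be the first time $t\ge0$ at which $X(t)\in S$.

**LEMMA 2.** (a) *$V$ is Lipschitz with slopes in $[-p/\beta,h/\beta]$, and $V\le QV$. For every stopping time $\tau$,*

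$$V(x)\le E_x\Big[\int_0^\tau e^{-\beta t}C(X(t))\,dt+e^{-\beta\tau}V(X(\tau))\Big],\tag{8}$$

*with equality if $\tau\le\tau^*$.*

(b) *The sets $S^+\subset(-\infty,0)$ and $S^-\subset(0,\infty)$ are closed, and the complement of $S$ is bounded.*

(c) *At each $x\in S^\pm$ the infimum defining $Q^\pm V(x)$ is attained. Every minimizing point $x+\xi$, called a target, lies at distance at least $r_0$ from $S$, for some constant $r_0>0$. It is optimal to move to a target whenever the balance is in $S$ and to wait otherwise.*

*Proof.* See the appendix.

Let $u$ be the supremum of the complement of $S$. Then $0<u<\infty$ and $[u,\infty)\subset S^-$. We must show that $S^-$ contains nothing else.

Since $\Psi$ need not be differentiable, we use

$$\psi_-(x)=\liminf_{\eta\downarrow0}\frac{\Psi(x)-\Psi(x-\eta)}{\eta},\qquad\psi^+(x)=\limsup_{\eta\downarrow0}\frac{\Psi(x+\eta)-\Psi(x)}{\eta}.$$

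Both are bounded and equal $\Psi'$ almost everywhere.

Let $\tau\le\tau^*$ for the process started at $x$. Use (8) as an equality at $x$, and as an inequality at $x\mp\eta$ with the same $\tau$. Fatou's lemma gives

$$\psi_-(x)\ge E_x\Big[\int_0^\tau e^{-\beta t}\{C'_-(X(t))-\beta k^-\}\,dt+e^{-\beta\tau}\psi_-(X(\tau))\Big],\tag{9}$$

$$\psi^+(x)\le E_x\Big[\int_0^\tau e^{-\beta t}\{C'_+(X(t))-\beta k^-\}\,dt+e^{-\beta\tau}\psi^+(X(\tau))\Big],\tag{10}$$

where $C'_-$ and $C'_+$ are the left and right derivatives. A target of $x$ can also be used from $x\pm\eta$, so

$$\psi_-\ge0\ \text{ on }S^-,\qquad\psi^+\le0\ \text{ on }S.\tag{11}$$

Take $\tau=\tau^*$ in (10). The expression in braces is nonpositive for $X<0$ and is at most $H$ on $[0,u]$. Applying (7) from the first visit to $[0,u]$, we get

$$\psi^+(x)\le68H\,T(\max[u,b])\quad\text{for all }x.\tag{12}$$

The next lemma is the curvature bound.

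**LEMMA 3.** *For $x\le u$ and $s>0$,*

$$\psi^+(x+s)-H\Gamma(u-x,s)\le\frac{\Psi(x+s)-\Psi(x)}{s}\le\psi_-(x)+H\Gamma(u-x,s).\tag{13}$$

*Proof.* Let $Y$ be the optimal path from $x$ given by Lemma 2. Then $Y(t)\le u$ for all $t\ge0$, and every transaction has size at least $r_0$. Define a gap $G$ that starts at $s$ and changes only when $Y$ transacts. An upward transaction $\xi$ replaces $G$ by $\max[G-\xi,0]$. A downward transaction replaces $G$ by zero.

Fix $0<\eta<r_0$. The paths $Y+G$ and $Y-(\eta/s)G$ are controlled balances starting from $x+s$ and $x-\eta$. They transact only when $Y$ does, and never in the opposite direction. Their average with weights proportional to $\eta$ and $s$ is $Y$. Since $B$ is affine on each half-line, the same average of their transactions costs is at most the transactions cost of $Y$. Hence

$$\frac{V(x+s)-V(x)}{s}-\frac{V(x)-V(x-\eta)}{\eta}\le E\int_0^\infty e^{-\beta t}\Big\{\frac{C(Y+G)-C(Y)}{s}-\frac{C(Y)-C(Y-\eta G/s)}{\eta}\Big\}dt.$$

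The integrand vanishes once $G=0$. While $G>0$ we have $Y+G=X+s$, and therefore $X\le Y\le X+s$. In particular $X$ has not yet exceeded $u$. The expression in braces is then at most $C''([X-\eta,X+s])$, where $C''$ is the second derivative of $C$ as a measure, of total mass $H$. Letting $\eta\downarrow0$ and using Fubini's theorem gives the right inequality in (13).

For the left inequality, let $Y$ be optimal from $x+s$. Let the gap, again starting at $s$, be reduced by downward transactions and set to zero by upward ones. Use the paths $Y-G$ and $Y+(\eta/s)G$. While $G>0$, the path $Y-G$ is the uncontrolled path $X$ from $x$, so again $X\le Y\le\min[u,X+s]$. The same calculation applies, with $C''([X,X+s+\eta])$.

**LEMMA 4.** *Suppose that $z\ge0$, that $R=u-z\ge b/\delta$, and that $\psi^+(z)\ge-\delta HT(R)$. Then $\Psi(x)<\Psi(u)$ for $z\le x<u$, and $\Psi$ is nondecreasing on $[u,\infty)$.*

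*Proof.* We first bound the slope to the left of $z$. By (13),

$$\psi_-(z-s)\ge-\delta HT(R)-2H\,\Gamma(R+s,\max[s,\delta R]),\qquad s\ge0.$$

The case $s=0$ follows by letting $s\downarrow0$ in the right inequality of (13). Apply (7) and (4), with $\rho=2R$ when $s\le\delta R$ and with $\rho=2s/\delta$ otherwise. This gives

$$\psi_-(z-s)\ge\begin{cases}-273\,\delta H\,T(R),&0\le s\le\delta R,\\ -273\,H\,T(s)/\delta,&s>\delta R.\end{cases}\tag{14}$$

Now start from $x>z$. Let $\tau$ be the smaller of $\tau^*$ and the first time that $X\le z$. Let $\tau'$ be the first time that $X\le z+b$. Put

$$A=E_x\int_0^\tau e^{-\beta t}dt,\qquad P=E_x[e^{-\beta\tau'};\ \tau'\le\tau].$$

We estimate the two terms of (9). By (2), $C'_--\beta k^-$ is at least $\lambda H$ on $(b,\infty)$ and at least $\lambda H-H$ everywhere. The discounted time spent in $(z,b]$ before $\tau$ is at most $P\,\Gamma(R,\delta R)\le68\,\delta T(R)P$. So the integral contributes at least $\lambda HA-68\,\delta HT(R)P$.

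For the terminal term there are three cases. If $X(\tau)>z$, then $X(\tau)\in S^-$ and the term is nonnegative by (11). The event $0\le z-X(\tau)\le\delta R$ contributes at least $-273\,\delta HT(R)P$, by (14). If $z-X(\tau)>\delta R$, then a jump of size at least $z-X(\tau)>b$ occurs at $\tau$. The compensation formula and (5) give

$$E_x\big[e^{-\beta\tau}T(z-X(\tau));\ z-X(\tau)>\delta R\big]\le\varepsilon A,$$

so this event contributes at least $-273\,H\varepsilon A/\delta\ge-\lambda HA/2$. Altogether,

$$\psi_-(x)\ge H\,[\lambda A/2-341\,\delta T(R)P],\qquad x>z.\tag{15}$$

Let $z_1=z+2\theta R$. If $x\ge z_1$, the process must move at least $\theta R$ to reach $z+b$. Inequality (6) at $\min[\tau,\tau']$ then gives $\theta^2T(R)P\le3A$. By (3) and (15),

$$\psi_-(x)\ge\lambda HA/4\ge0,\qquad x\ge z_1.\tag{16}$$

Thus $\Psi$ is nondecreasing on $[z_1,\infty)$.

Suppose that some $x\ge z_1$ lies in $S^-$, with target $y$. Then $\Psi(x')\ge\Psi(x)=K^-+\Psi(y)$ for all $x'>x$, so all these points lie in $S^-$ and $x\ge u$. Hence $[z_1,u)$ does not meet $S$. It follows that $A>0$ there, and that $\Psi$ is strictly increasing on $[z_1,u]$.

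It remains to treat $[z,z_1]$. Put $T^*=\min[T(R),1/\beta]$. If $z+R/2\le x\le z+3R/4$, then $|X(\tau)-x|\ge R/4$ whenever $\tau<\infty$. Since $E_xe^{-\beta\tau}=1-\beta A$, inequality (6) gives

$$(1-\beta A)\,T(R)/16\le3A,$$

and so $A\ge T^*/49$. Integrating (16),

$$\Psi(u)-\Psi(z_1)\ge\lambda HRT^*/784.$$

On $(z,z_1]$ we have $\psi_-\ge-HT(R)$ by (15). We also have $\psi_-\ge-p/\beta-k^-\ge-H/\beta$ by Lemma 2(a) and (2). Therefore, for $z\le x\le z_1$,

$$\Psi(x)-\Psi(z_1)\le2\theta RHT^*=\lambda HRT^*/1000.$$

The last two displays give $\Psi(x)<\Psi(u)$, which completes the proof.

We can now state the main theorem.

**THEOREM 1.** *For each $\lambda$ there is a constant $M$, depending on nothing else, with the following property. Suppose that (2) and (5) hold, and put*

$$K^*=\frac{M\,(h+p)\,b^3}{v+|\mu|b+\beta b^2}.\tag{17}$$

*If $K^-\ge K^*$, then $S^-$ is a half-line whose points have a common target. The same holds for $S^+$ if $K^+\ge K^*$. If both inequalities hold, there is an optimal policy of the simple form (1).*

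*Proof.* Define

$$R_0=b/\delta,\qquad R_1=17R_0/\sqrt\delta,\qquad R_2=207R_1/\lambda,\qquad M=137\,(R_2/b)^3.$$

By (4), the hypothesis $K^-\ge K^*$ implies

$$K^->68HR_2\min[T(R_2),1/\beta].\tag{18}$$

Let $u_0$ be the least point of $S^-$, so that $0<u_0\le u$. Let $y$ be a target of $u_0$. It minimizes $\Psi$ on $(-\infty,u_0]$, and so $\psi_-(y)\le0\le\psi^+(y)$. Also

$$\Psi(x)\le K^-+\Psi(y)=\Psi(u_0)\quad\text{for }x\ge y,\tag{19}$$

with strict inequality for $y\le x<u_0$.

We record a consequence of (13) and (7). If $x<u_0$, $\psi_-(x)\le0$ and $\rho\ge\max[u-x,b]$, then

$$\Psi(u_0)-\Psi(x)\le68H\rho\min[T(\rho),1/\beta].\tag{20}$$

Taking $x=y$ and comparing with (18), we find that $u-y>R_2$.

We claim that some $z\le u_0$ satisfies the hypotheses of Lemma 4. If $y\ge0$, we take $z=y$. So assume $y<0$.

We first show that $u>R_1$. Suppose not. Then the distance $r=-b-y$ from $y$ up to $-b$ satisfies

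$$r>R_2-R_1-b\ge205R_1/\lambda.$$

Apply (10) at $y$, with $\tau$ the smaller of $\tau^*$ and the first time that $X\ge-b$. Put $A=E_y\int_0^\tau e^{-\beta t}dt$, which is positive because $y\notin S$. By (6), $E_y[e^{-\beta\tau};X(\tau)\ge-b]\le3A/T(r)$. Then (2), (11) and (12) give

$$0\le\psi^+(y)\le HA\,[-\lambda+204\,T(R_1)/T(r)].$$

The right side is negative by (4). This contradiction shows that $u>R_1$.

Let $z'$ minimize $\Psi$ on $[0,u_0]$. By (19) we have $z'<u_0$, and so $\psi^+(z')\ge0$. If $u-z'\ge R_0$, we take $z=z'$.

Otherwise $z'>u-R_0>u/2$. Then $z'$ is an interior minimum, and (20) applies to it with $\rho=R_0$. Together with (19), this gives

$$\Psi(u/2)-\Psi(0)\ge\Psi(z')-\Psi(u_0)\ge-68HR_0T(R_0).$$

Hence some $z\in[0,u/2]$ satisfies

$$\psi^+(z)\ge-\frac{68HR_0T(R_0)}{u/2}\ge-\delta HT(u/2)\ge-\delta HT(u-z).$$

The middle step uses (4) and $(u/2)^2\ge68R_0^2/\delta$. Since $u-z\ge R_0$, the claim is proved.

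By Lemma 4, $\Psi<\Psi(u)$ on $[z,u)$. But $z\le u_0\le u$, and $\Psi(u_0)\ge\Psi(u)$ by (19). Therefore $u_0=u$ and $S^-=[u,\infty)$. Lemma 4 and (19) also show that $\Psi$ is constant on $[u,\infty)$. Thus $U=y$ minimizes $V(x)-k^-x$ on the whole line and is a target for all of $S^-$.

By reflection, if $K^+\ge K^*$ then $S^+=(-\infty,d]$, with a common target $D$ that minimizes $V(x)+k^+x$. Suppose both conclusions hold. The targets lie in $(d,u)$ by Lemma 2(c). If $k^++k^->0$, the two minimizing properties imply $D\le U$. If $k^+=k^-=0$, we may take $D=U$. The policy (1) is then optimal by Lemma 2(c).

**COROLLARY 1.** *Suppose demand has a finite variance or a nonzero mean. There is a number $K_0$, depending only on $C$ and the law of demand, such that a simple policy is optimal whenever $K^\pm\ge K_0$, $\beta k^-\le h/2$ and $\beta k^+\le p/2$.*

*Proof.* Take $\lambda=\min[h,p]/(4H)$. Choose $b$ so large that (5) holds, $C'\ge3h/4$ on $(b,\infty)$, and $C'\le-3p/4$ on $(-\infty,-b)$. Then (2) holds, and $K_0=MHb^3/(v+|\mu|b)$ will do.

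**COROLLARY 2.** *Let $C(x)=\max[hx,-px]$, and suppose $\lambda=\min[h-\beta k^-,\,p-\beta k^+]/H$ is positive. If $\sigma>0$ and $\int w^2\,\nu(dw)\le\varepsilon\sigma^2$, then a simple policy is optimal for all $K^\pm>0$.*

*Proof.* Conditions (2) and (5) hold for every $b>0$, and $K^*\to0$ as $b\to0$.

The case $\nu=0$ of Corollary 2 is the cash management theorem of [4].

## 3. THE DISCRETE-TIME AND UNDISCOUNTED PROBLEMS

We turn first to the infinite-horizon form of the model of Neave [11]. In each period the manager observes the balance and may move it, at the cost $B$. A loss $L(y)$ is charged on the resulting balance $y$, and then a demand $\omega$ is subtracted. The demands are independent, identically distributed and not identically zero. The discount factor is $\alpha\in(0,1)$. The function $L\ge0$ is convex, with finite limiting slopes $-p<0$ and $h>0$.

**THEOREM 2.** *Suppose $\omega$ has a finite variance or a finite nonzero mean. There is a number $K_0$, depending only on $L$ and the law of $\omega$, such that a simple policy is optimal whenever $K^\pm\ge K_0$, $(1-\alpha)k^-\le h/2$ and $(1-\alpha)k^+\le p/2$.*

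*Proof.* Translate the balance so that $L$ is minimized at zero. Let the demands arrive at the times $t_1,t_2,\ldots$ of an observed Poisson process of rate one, independent of their sizes. Put $\beta=(1-\alpha)/\alpha$ and $C=L/\alpha$.

Then $Ee^{-\beta t_n}=\alpha^n$, and holding $y$ until the next arrival costs $C(y)/(1+\beta)=L(y)$. So every discrete-time policy becomes a continuous-time policy with the same expected cost. A simple continuous-time policy acts only at time zero and at arrivals, so it arises in this way. It is therefore enough to apply Theorem 1.

Take $\lambda=\min[h,p]/(4(h+p))$. Choose $b$ so large that $v=E[\omega^2;|\omega|\le b]$ is positive, (5) holds, $L'\ge3h/4$ on $(b,\infty)$, and $L'\le-3p/4$ on $(-\infty,-b)$. Then $C$ satisfies (2), with $H=(h+p)/\alpha$. Since $v\le b^2$,

$$K^*\le\frac{M(h+p)b^3}{\alpha v+(1-\alpha)b^2}\le\frac{M(h+p)b^3}{v}.\tag{21}$$

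We take the last expression as $K_0$.

Because the threshold stays bounded as $\beta\to0$, we can also treat the long-run average cost in the model of Section 1. By this we mean the upper limit, as $t\to\infty$, of the expected cost on $[0,t]$ divided by $t$.

**THEOREM 3.** *Suppose demand has a finite variance or a nonzero mean, and let $K^\pm$ be at least the number $K_0$ constructed in Corollary 1. Then, for any $k^\pm\ge0$, a simple policy minimizes the long-run average cost.*

*Proof.* Corollary 1 applies for all small $\beta$. Write $V_\beta$ for the value function.

Consider the policy that returns the balance to zero whenever it leaves $(-1,1)$. Since $r\le T(r)/T(1)$ for $r\ge1$, inequality (6) bounds the discounted cost of a cycle by a constant times its discounted length. Hence $\beta V_\beta(0)$ stays bounded as $\beta\to0$. By (A2) in the appendix and its reflection, the optimal parameters also stay bounded. By (12) and its reflection, the functions $V_\beta$ are uniformly Lipschitz.

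Along some sequence $\beta\to0$, therefore, $\beta V_\beta(0)\to\gamma$, the functions $V_\beta-V_\beta(0)$ converge locally uniformly to a Lipschitz function $W$, and the parameters converge to $(d,D,U,u)$. In the limit,

$$W(x)=W(U)+K^-+k^-(x-U),\qquad x\ge u,$$

and the corresponding identity holds for $x\le d$. In particular $d<D\le U<u$.

The equality in (8) passes to the limit as

$$W(x)=E_x\Big[\int_0^\tau\{C(X(t))-\gamma\}\,dt+W(X(\tau))\Big],$$

for bounded $\tau$ not exceeding the exit time from a compact subinterval of $(d,u)$. By quasi-left-continuity of $X$, it extends to bounded $\tau$ not exceeding the exit time from $(d,u)$. Summing over cycles, the limiting simple policy has expected cost $\gamma t+W(x)-EW(Y(t))$ on $[0,t]$. Its average cost is thus $\gamma$. By the Abelian inequality, every policy has average cost at least $\lim\beta V_\beta(x)=\gamma$.

## 4. EXPLICIT THRESHOLDS AND COUNTEREXAMPLES

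We first evaluate (21) for the usual loss $L(y)=E\max[h(y-\omega),\,p(\omega-y)]$. Suppose that $m_2=E\omega^2$ and $m_3=E|\omega|^3$ are finite.

By Chebyshev's inequality, the slope of $L$ is within $\lambda(h+p)$ of its limit when $|y|>(m_2/\lambda)^{1/2}$. So the slope conditions in the proof of Theorem 2 hold, after translation, if $b\ge2(m_2/\lambda)^{1/2}$. Also $E[\omega^2;|\omega|>b]\le m_3/b$ and $m_3/m_2\ge m_2^{1/2}$. We may therefore take $b$ to be a multiple of $m_3/m_2$ that depends only on $p/h$, with $v\ge m_2/2$. This gives

$$K_0=M'(h+p)\,m_3^3/m_2^4,$$

where $M'$ depends only on $p/h$.

For normal demand of any mean, this is at most a constant times $(h+p)m_2^{1/2}$. In particular, suppose that the Wiener model of [4] is reviewed every $\Delta$ time units, with costs $h\Delta$ and $p\Delta$ on the closing balance, and that $\beta k^-\le h/2$ and $\beta k^+\le p/2$. The threshold is then $O(\Delta^{3/2})$. For any positive fixed costs, simple policies are exactly optimal for all sufficiently short review periods.

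The last theorem shows that the factor $b^3/v$ cannot be improved in general, and that the variance condition in Corollary 1 cannot be replaced by a weaker moment condition.

**THEOREM 4.** *Let $C(x)=\max[x,-10x]$, $k^\pm=0$ and $K^+=K^-=K$.*

(a) *There is a constant $\kappa>0$ with the following property. If demand consists of equally likely jumps $\pm b$ at total rate $v/b^2$, and if $\beta=v/b^2$ and $K=\kappa b^3/v$, then no simple policy is optimal.*

(b) *Let $f\ge0$ satisfy $f(w)/w^2\to0$ as $w\to\infty$. There is an integrable symmetric compound Poisson demand with $\int f(|w|)\,\nu(dw)<\infty$, and a sequence $(\beta_j,K_j)$ with $K_j\to\infty$, such that no simple policy is optimal for any $j$.*

*Proof.* (a) By scaling we may take $b=v=\beta=1$. Here $QV$ is the constant $m=K+\inf V$. As a function of $K$ it is concave, hence continuous. Returning to zero after every jump shows that $K\le m\le2K$. So we can choose $K=\kappa$ with $m=5/6$.

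Apply (8) at the first jump. This gives

$$V(0)\le m/2,\qquad V(1)\le\tfrac12+\tfrac14[V(0)+V(2)]\le\tfrac{13}{16}<m.$$

An optimal simple policy would therefore wait at $0$ and at $1$, and hence at $0.9$.

On the lattice $0.9+\mathbb Z$, however, $C\ge0.9>m$. The equality in (8) at $\tau^*$ shows that $V=m$ on this lattice. Waiting at $0.9$ until the first jump then costs at least $(0.9+m)/2>m$, so it is not optimal.

(b) Let $\nu$ put mass $n_j/2$ at each of $\pm a_j$, where $n_j=j!/a_j^2$. Choose $a_j$ increasing so fast that

$$\sum_jn_j\,[1+a_j+f(a_j)]<\infty,\qquad\sum_{i>j}n_ia_i=o(n_ja_j).$$

Put $\beta_j=n_j$ and $K_j=\kappa a_j/n_j$. Measure cash in units of $a_j$ and time in units of $1/n_j$. The $j$th problem becomes that of part (a), with an independent martingale $Z_j$ added to the demand, and

$$E|Z_j(t)|\le\Big(t\sum_{i<j}\frac{i!}{j!}\Big)^{1/2}+t\sum_{i>j}\frac{n_ia_i}{n_ja_j}\longrightarrow0.$$

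The same transactions can be used with or without $Z_j$, and the value $V$ of part (a) does not depend on the filtration (see the appendix). So the rescaled value functions satisfy

$$\sup|V_j-V|\le10\int_0^\infty e^{-t}E|Z_j(t)|\,dt\longrightarrow0.$$

Suppose a simple policy were optimal for infinitely many $j$. For large such $j$ it would wait at $0$ and at $1$, and hence on $[0,1]$. Starting from $0.9$, it would wait at least until the first unit jump or until $|Z_j|$ reaches $0.1$. By Doob's inequality, $Z_j\to0$ in probability, uniformly on bounded time intervals. Passing to the limit gives $m\ge(0.9+m)/2$, which is false. Discarding finitely many pairs $(\beta_j,K_j)$ completes the proof.

## APPENDIX

*Proof of Lemma 1.* The generator of $X$ is

$$\mathcal Af(y)=-\mu f'(y)+\tfrac12\sigma^2f''(y)+\int[f(y-w)-f(y)+wf'(y)]\,\nu(dw).$$

We may take $X(0)=0$. Suppose $v>0$, and let $f(y)=T(|y|)$. This function is twice continuously differentiable, with $|\mu f'|\le1$ and $0\le f''\le2/v$.

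The drift contributes at most $1$ to $\mathcal Af$. The Gaussian part and the jumps of size at most $b$ together contribute at most $1$. For a larger jump the integrand is at most

$$\min[w^2/v,\ 2|w|/|\mu|]\le3T(|w|).$$

Thus $\mathcal Af\le2+3\varepsilon\le3$. Itô's formula, localization and Fatou's lemma give (6). If $v=0$, replace it in $f$ by a positive number and let that number decrease to zero.

For (7), suppose first that $\mu\le0$, so that $X$ has nonnegative drift. A bound with a zero denominator is to be read as infinite. Fix $\rho\ge b$ and $t_0<\infty$. Put $\tau=\min[\zeta(\rho),t_0]$ and $N=E\max[X(\tau),0]$, which is finite.

Let $I$ have length $s\ge b$. Choose a smooth convex $f$ with $f''$ bounded, $0\le f'\le4s$, and $f''=1$ within distance $b$ of $I$. Then $\mathcal Af\ge(v/2)1_I$. By Dynkin's formula, the expected time in $I$ before $\tau$ is at most $8sN/v$. Wald's identity gives $E\tau\le N/|\mu|$. So that expected time is also at most

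$$N\min[8s/v,\ 1/|\mu|]\le9N\,T(s)/s.$$

Now $X(\tau)$ can exceed $\rho+b$ only through an upward jump of some size $w>b$ from the interval $[\rho-w,\rho]$. In that case $X(\tau)\le\rho+w$. The compensation formula and (5) give

$$N\le\rho+b+9N\int_{|w|>b}T(|w|)\,\nu(dw)\le2\rho+N/2.$$

Hence $N\le4\rho$. Letting $t_0\to\infty$, we obtain, for $\mu\le0$ and $\rho,s\ge b$,

$$E\int_0^{\zeta(\rho)}1\{X(t)\in I\}\,dt\le32s\rho/v,\qquad E\zeta(\rho)\le4\rho/|\mu|.\tag{A1}$$

Next let $\mu>0$ and $b\le s\le\rho$. By time reversal [2, Lemma II.2],

$$\Pr\Big\{\sup_{[0,t]}X\le\rho,\ X(t)\in I\Big\}=\Pr\Big\{X(t)-\inf_{[0,t]}X\le\rho,\ X(t)\in I\Big\}.$$

On the second event $X$ has not yet fallen below $\min I-\rho$. Integrate over $t$, and apply (A1) to $-X$ from the first visit to $I$. The barrier is then at distance at most $2\rho$. We conclude that $\Gamma(\rho,s)\le64s\rho/v$ for either sign of $\mu$.

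Finally let $\mu\ne0$. We bound the total discounted time in $I$, and by reflection we may assume $\mu<0$. Let $\mathbf e$ be an independent exponential time of rate $\beta$, and let $\bar X$ be the supremum of $X$ up to $\mathbf e$. The Wiener–Hopf factorization [14, Section 45] says that $\bar X$ and $X(\mathbf e)-\bar X$ are independent. By the strong Markov property, $\bar X$ lies in any given interval of length $s$ with probability at most $\Pr\{\bar X\le s\}$. Therefore

$$\int_0^\infty e^{-\beta t}\Pr\{X(t)\in I\}\,dt\le\frac{\Pr\{\bar X\le s\}}{\beta}\le E\zeta(s)\le\frac{4s}{|\mu|}.$$

Since $\min[64\rho/v,\,4/|\mu|]\le68\rho/(v+|\mu|\rho)$, this proves (7).

*Proof of Lemma 2.* We construct a function with the stated properties, call it $V$, and show at the end that it is the value function.

Let $V_0$ be the cost of never transacting, and define

$$V_{n+1}(x)=\inf_\tau E_x\Big[\int_0^\tau e^{-\beta t}C(X(t))\,dt+e^{-\beta\tau}QV_n(X(\tau))\Big].$$

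By induction, the $V_n$ are nonnegative, decrease with $n$, and have slopes in $[-p/\beta,h/\beta]$. Their limit $V$ has the same slopes, and so do $Q^\pm V$. Exchanging infima shows that $V$ is the value of the stopping problem with terminal cost $QV$.

This terminal cost is Lipschitz, $X$ is quasi-left-continuous, and $E\sup_te^{-\beta t}|X(t)|<\infty$. The theory of optimal stopping [6; 12, Chapter I] therefore shows that

$$\int_0^te^{-\beta r}C(X(r))\,dr+e^{-\beta t}V(X(t))$$

is a uniformly integrable submartingale, and a martingale up to $\tau^*$. This gives (a). The function $V$ depends only on the law of $X$ and not on the filtration.

The sets $S^\pm$ are closed by continuity. Put $\underline K=\min[K^+,K^-]$, and suppose that

$$B(\xi)+V(x+\xi)\le V(x)+\eta,\qquad\eta\le\underline K/2.$$

Merging two transactions saves at least $\underline K$. Hence $QV(x+\xi)\ge V(x+\xi)+\underline K/2$, and $x+\xi$ is at distance at least $r_0=\beta\underline K/(2H)$ from $S$.

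Let $\tau$ be the first time that $|X-x|\ge r$, where $r=r_0/2$. Use (8) as an equality at $x+\xi$ and as an inequality at $x$, and use $V\le QV$ at time $\tau$. This gives

$$\eta\ge E_x\int_0^\tau e^{-\beta t}\{C(X+\xi)-C(X)+\beta B(\xi)\}\,dt.$$

If $x\xi\ge0$, then $C(x+\xi)\ge C(x)$, and the expression in braces is at least $\beta\underline K-2Hr=\beta\underline K/2$. That is impossible for small $\eta$. Thus $S^+\subset(-\infty,0)$ and $S^-\subset(0,\infty)$.

We next show that all large $x$ lie in $S$. Put $c(x)=C(x)-\beta k^-x-k^-\mu$. Relation (8) holds with $\Psi$ and $c$ in place of $V$ and $C$. By (2), $c$ is bounded below and grows at rate at least $\lambda H$ beyond $b$. Induction on $n$ gives $V_n(x)-k^-x\ge\inf c/\beta$. So $m=K^-+\inf\Psi$ is finite, and $m\le K^-+V(0)$. Choose $x_1>b+1$ with

$$c(x_1-1)>\beta[K^-+V(0)]+3K^-/T(1).\tag{A2}$$

Suppose $x\ge x_1$ is not in $S$. Let $\tau$ be the smaller of $\tau^*$ and the first time that $X\le x-1$. We have $\Psi\ge m$ on $S^-$ and $\Psi\ge m-K^-$ everywhere. By (6) and (8),

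$$\Psi(x)-m\ge\Big[c(x_1-1)-\beta m-\frac{3K^-}{T(1)}\Big]E_x\int_0^\tau e^{-\beta t}dt>0.$$

Thus $\Psi\ge m$ on $[x_1,\infty)$, strictly off $S$. The infimum of $\Psi$ is then approached to the left of $x_1$, so $V\le Q^-V$ gives $\Psi\le m$ on $[x_1,\infty)$. Hence $[x_1,\infty)\subset S$. Reflection completes the proof of (b).

At a point of $S$, the nearly optimal targets lie in a compact set at distance at least $r_0$ from $S$. So targets exist, and we select the least one. Under the policy in (c), the times between transactions dominate independent copies of a positive random variable, so the transaction times tend to infinity. Summing the equalities (8) over cycles and using $V\ge0$ shows that this policy costs at most $V(x)$.

Conversely, take any policy with finite cost $J$. By (8) and $V\le QV$,

$$V(x)\le J+E\big[e^{-\beta\min[t,\tau_n]}\,V(Y(\min[t,\tau_n]))\big].$$

Since $J<\infty$, there are arbitrarily large $t$ for which $e^{-\beta t}E[1+|Y(t)|]$ is as small as we wish. Fix such a $t$. If $k^+=k^-=0$, then $V$ is bounded. Otherwise either the total of upward transactions up to $t$ or the total of downward ones is integrable. Since $Y(t)-X(t)$ is integrable, both totals are, and so is $\sup_{[0,t]}|Y|$.

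In either case we may let $n\to\infty$ by dominated convergence. Letting $t\to\infty$ along the chosen values gives $V(x)\le J$. Hence $V$ is the value function and the policy in (c) is optimal.
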